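# The Exact Approximation Threshold for Expansion Planning with Convex Conductance Costs

Claude

*Autonomous unpublished manuscript*

**Abstract** In expansion planning, the pipes of a gas or water network are enlarged so that given demands can be transported within given potential bounds. We determine exactly how closely a polynomial-time algorithm can meet these bounds, assuming P ≠ NP. We consider passive networks with a power-law potential loss, upper potential bounds at the sources, lower bounds at the sinks, and no flow bounds. For costs that are convex and piecewise linear in the conductances, a compact conic relaxation meets any achievable budget and exceeds the permitted potential differences by a factor of at most $(1+\varepsilon)\Gamma$. The number $\Gamma$ depends on the flow law, the demands and the bounds, but not on the network. Our main result is that, for every fixed choice of demands and bounds, every factor in $[1,\Gamma)$ is NP-hard to achieve, even with zero costs. For a gas network with one source and two identical sinks, the threshold is $1+(2^{2/3}-1)^3\approx1.2027$. For split-pipe costs, the hardness result is unchanged and the algorithm loses an explicit additional factor.

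**Keywords** Convex relaxations · Hardness of approximation · Potential-based flows · Expansion planning

**Mathematics Subject Classification** 90C26 · 90C35 · 68Q17

## 1 Introduction

Expansion planning is nonconvex because the potential loss along a pipe is $y\operatorname{sgn}(x)|x|^\alpha$, where both the resistance $y$ and the flow $x$ are variables. Lenz and Serrano [13] determined the convex envelope of this function and showed that it speeds up spatial branch-and-bound. They proposed convexifying several constraints together as a next step.

This raises the question of how far convexification can go. How tight can a tractable relaxation of the whole network be, and could an efficient method of a different kind do better?

We answer both questions for passive networks in which the only operating limits are upper potential bounds at the sources and lower bounds at the sinks. This includes a common potential interval for all nodes. We measure a design by its *load*, the largest ratio between an actual and a permitted source–sink potential difference. A design is feasible if its load is at most one. The *terminal data* of an instance are its nonzero demands and its potential bounds. To these data we assign a number $\Gamma\ge1$.

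**Contributions**

(i) We give a convex relaxation of polynomial size, all of whose points have load at most $\Gamma$. For costs that are convex and piecewise linear in the conductances, it yields in polynomial time a design of load at most $(1+\varepsilon)\Gamma$ within any achievable budget (Theorem 4.1). For the split-pipe costs of [13], the load bound grows by an explicit factor (Corollary 4.1).

(ii) Our main result is the matching lower bound. For all fixed terminal data and every $\rho\in[1,\Gamma)$, it is strongly NP-hard to distinguish feasible instances from instances in which every design has load above $\rho$ (Theorem 5.1). Thus, unless P = NP, the relaxation has the best worst-case guarantee of all polynomial-time methods, separately for each demand vector. The reduction uses general graphs and wide expansion ranges.

(iii) We evaluate the threshold in closed form for one source and common bounds, and we bound it for several sources (Sect. 6).

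**Outline** Section 2 states the model and discusses earlier work. Section 3 collects facts on potential-based flows. Section 4 develops the relaxation, and Sect. 5 proves that it is optimal. Section 6 computes the threshold, and Sect. 7 concludes.

## 2 Expansion Planning Problem

**Model formulation** Fix a rational exponent $\alpha\ge1$. Gas networks have $\alpha=2$, and water networks have $\alpha=2$ or $\alpha=1.852$. Let $(\mathcal V,\mathcal A)$ be a connected directed graph, possibly with parallel arcs, and let $b\ne0$ be a balanced demand vector. The *terminals* are the sources $S=\{v:b_v>0\}$ and the sinks $T=\{v:b_v<0\}$. The total supply is $B=\sum_{s\in S}b_s$.

We describe a pipe by its *conductance* $\mu_a=y_a^{-1/\alpha}$. The problem is to minimize a sum $\sum_a c_a(\mu_a)$ of nondecreasing costs subject to

$$\pi_v-\pi_w=\mu_a^{-\alpha}\operatorname{sgn}(x_a)|x_a|^\alpha\qquad\forall a=(v,w)\in\mathcal A,\tag{1a}$$

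$$\sum_{a\in\delta^+(v)}x_a-\sum_{a\in\delta^-(v)}x_a=b_v\qquad\forall v\in\mathcal V,\tag{1b}$$

$$\pi_s\le\overline\pi_s\quad\forall s\in S,\qquad \pi_t\ge\underline\pi_t\quad\forall t\in T,\tag{1c}$$

$$0<\underline\mu_a\le\mu_a\le\overline\mu_a\qquad\forall a\in\mathcal A.\tag{1d}$$

All input data are rational. A vector $\mu$ satisfying (1d) is a *design*. Let $K=S\times T$ and $q=|K|$. For $k=(s,t)\in K$, we assume that $P_k:=\overline\pi_s-\underline\pi_t$ is positive, and we write $P_{\min},P_{\max}$ for the extreme values. We speak of *common bounds* if all $P_k$ have the same value $P$.

The model in [13] also has flow bounds and two-sided potential bounds at every node. By Lemma 3.1, these are redundant when all flow intervals contain $[-B,B]$ and all nodes share one potential interval. Otherwise our relaxation remains valid, but our guarantee does not cover the additional bounds. The *split-pipe costs* of [12, 13] are convex, nonincreasing and piecewise linear in $y_a$. They need not be convex in $\mu_a$.

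**Earlier work** Raghunathan [19] and Borraz-Sánchez et al. [4] use mixed-integer convex relaxations for network design. Liers et al. [14] convexify several gas network constraints simultaneously. Closest to our relaxation are the network-wide inequalities of Börner et al. [3], which it implies (Sect. 4.4). For two terminals and $\alpha=1$, continuous design is a well-known convex problem [7], and Chan et al. [5] give approximation and hardness results for its discrete version. Groß et al. [8] prove NP-hardness in the presence of switches, and Klimm et al. [11] obtain approximation algorithms through reductions to path problems. See [17] for a survey. To our knowledge, no exact approximation threshold was known for (1) with more than two terminals.

Our hardness theorem follows a pattern known from other areas. Roughgarden [20] showed that the worst case of Braess's paradox is also the approximation threshold for designing selfish routing networks; see [6] for the continuous version of that problem. Raghavendra [18] turned integrality gaps for constraint satisfaction into matching Unique Games hardness. We likewise turn an arbitrary gap example into a reduction, without needing to know the value of the gap.

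## 3 Preliminaries on Potential-Based Flows

For every $\mu>0$, equations (1a) and (1b) have a solution. The flow is unique, and the potentials are unique up to a constant [2]. We write $\nabla_af=f_v-f_w$ for $a=(v,w)$ and set $p=1+1/\alpha$. Both lemmas of this section are standard.

**Lemma 3.1** *Let $(x,\pi)$ solve (1a) and (1b).*

1. *The flow decomposes into source–sink paths of total weight $B$, along which $\pi$ decreases.*
2. *The maximum of $\pi$ is attained at a source, and the minimum at a sink.*
3. *If $(x^\circ,\pi^\circ)$ solves the same equations for a demand $b^\circ$, then $|x_a-x_a^\circ|\le\|b-b^\circ\|_1$ for all $a$.*

*Proof* Flow runs from higher to lower potential, so it is acyclic. This gives the first claim. The nodes of maximal potential form a proper subset with positive net outflow, so they include a source. The minimum is symmetric. Finally, $x_a-x_a^\circ$ has the sign of $\nabla_a(\pi-\pi^\circ)$. Hence $x-x^\circ$ is acyclic and decomposes into paths of total weight $\|b-b^\circ\|_1/2$. □

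**Definition 3.1** The *load* of $\mu>0$ is
$$\Lambda(\mu)=\max_{k=(s,t)\in K}\frac{\pi_s-\pi_t}{P_k}.$$

The potentials can be shifted to satisfy (1c) if and only if $\Lambda(\mu)\le1$. Moreover, $\Lambda(r\mu)=r^{-\alpha}\Lambda(\mu)$ for $r>0$. The largest multiple of $b$ that $\mu$ can transport is $\Lambda(\mu)^{-1/\alpha}$.

**Definition 3.2** The *effective conductance* of $\mu\ge0$ for $k=(s,t)$ is
$$U_k(\mu)=\min\Big\{\sum_a\mu_a|\nabla_af|^p:\ f_s=1,\ f_t=0\Big\}.$$

Truncation shows that the minimum is attained in $[0,1]^{\mathcal V}$. As a minimum of nonnegative linear functions, $U_k$ is concave, nondecreasing and superadditive.

**Lemma 3.2** *Let $\gamma,P>0$. Then $P^{1/\alpha}U_k(\mu)\ge\gamma$ if and only if some $s$–$t$ flow $x$ of value $\gamma$ satisfies*
$$\sum_a|x_a|^{\alpha+1}/\mu_a^\alpha\le\gamma P.\tag{2}$$
*Here an arc with $\mu_a=0$ must have zero flow and contributes zero.*

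*Proof* Let $f$ attain $U=U_k(\mu)$. If (2) holds, Hölder's inequality gives
$$\gamma=\sum_ax_a\nabla_af\le(\gamma P)^{1/(\alpha+1)}U^{1/p},$$
that is, $\gamma\le P^{1/\alpha}U$.

Conversely, the optimality conditions for $f$ say that $\mu_a\operatorname{sgn}(\nabla_af)|\nabla_af|^{1/\alpha}$ is an $s$–$t$ flow. Both its value and its left-hand side in (2) equal $U$. After scaling by $\gamma/U$, the left-hand side is $\gamma^{\alpha+1}/U^\alpha\le\gamma P$. □

## 4 A Convex Relaxation of the Entire Network

### 4.1 Sharing the Conductances

We give each source–sink pair its own share of every pipe. This adapts the multicommodity disaggregation of linear network design [16]. A *plan* is a vector $\gamma\in\mathbb R_{\ge0}^K$ with $\sum_t\gamma_{st}=b_s$ for all $s\in S$ and $\sum_s\gamma_{st}=-b_t$ for all $t\in T$.

**Definition 4.1** The set $\mathcal R$ consists of all $\mu>0$ for which there are a plan $\gamma$ and *shares* $\mu^k\ge0$ such that
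$$\sum_{k\in K}\mu^k\le\mu,\qquad P_k^{1/\alpha}U_k(\mu^k)\ge\gamma_k\quad\forall k\in K.\tag{3}$$

The set $\mathcal R$ is convex and closed under increasing $\mu$. By Lemma 3.2, it has an extended formulation with $O(q|\mathcal A|)$ variables and three-dimensional power cones. No variables for flow directions are needed.

**Proposition 4.1** *If $\Lambda(\mu)\le1$, then $\mu\in\mathcal R$.*

*Proof* Decompose $x$ as in Lemma 3.1. Let $x^k$ be the flow on the paths with endpoints $k=(s,t)$, and let $\gamma_k$ be its value. Set $\mu_a^k=\mu_ax_a^k/x_a$, or $\mu_a^k=0$ if $x_a=0$. Then $\gamma$ is a plan, the shares sum to at most $\mu$, and
$$\sum_a\frac{|x_a^k|^{\alpha+1}}{(\mu_a^k)^\alpha}=\sum_ax_a^k\nabla_a\pi=\gamma_k(\pi_s-\pi_t)\le\gamma_kP_k.$$
Now apply Lemma 3.2. □

### 4.2 Reduction to Lines

A *line* is a path $v_0,\dots,v_N$ whose nodes are exactly the terminals, ordered so that
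$$m_i:=b_{v_0}+\dots+b_{v_{i-1}}>0\qquad(1\le i\le N).$$
Pipe $i$ joins $v_{i-1}$ to $v_i$. With conductance $\nu_i$, it has potential loss $(m_i/\nu_i)^\alpha$. Let $I_k$ be the set of pipes between the two terminals of $k$. By Lemma 3.2, the second constraint of (3) on a line reads
$$\sum_{i\in I_k}(\gamma_k/\nu_i^k)^\alpha\le P_k\qquad\text{whenever }\gamma_k>0.\tag{4}$$

**Definition 4.2** The *threshold* $\Gamma$ of the terminal data is the supremum of $\Lambda(\nu)$ over all lines and all $\nu\in\mathcal R$ on these lines.

Scaling any $\nu$ to load one shows that $\Gamma\ge1$. By (4), $\nu_i\ge m_iP_{\max}^{-1/\alpha}$, so $\Gamma\le NP_{\max}/P_{\min}$. In particular, $\Gamma=1$ for two terminals.

**Proposition 4.2** *In every network with the given terminal data, $\Lambda(\mu)\le\Gamma$ for all $\mu\in\mathcal R$.*

*Proof* Let $(x,\pi)$ solve (1a) and (1b) for $\mu$, and let $\gamma,\mu^k$ satisfy (3). Order the terminals by nonincreasing potential, with sources first in case of equality. Let $J_i=[\pi_{v_i},\pi_{v_{i-1}}]$ have length $\Delta_i$. By Lemma 3.1, these intervals cover all node potentials. Let $\ell_{ai}$ be the length of the part of $J_i$ between the potentials of the two ends of $a$.

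Suppose that $\Delta_i>0$. The flow across each interior level of $J_i$ is $m_i$, and it is positive because the graph is connected. Integrating over the levels gives
$$\sum_a|x_a|\ell_{ai}=m_i\Delta_i.\tag{5}$$
Within a group of terminals of equal potential, the partial sums first rise and then fall, and they start and end at nonnegative values. So $m_i>0$ also when $\Delta_i=0$, and the order defines a line.

For $\Delta_i>0$, put
$$\nu_i=m_i\Delta_i^{-1/\alpha},\qquad\nu_i^k=\Delta_i^{-p}\sum_a\mu_a^k|\nabla_a\pi|^{1/\alpha}\ell_{ai}.$$
Pipe $i$ then has loss $\Delta_i$, and (5) gives $\sum_k\nu_i^k\le\nu_i$.

For the moment, contract the pipes with $\Delta_i=0$. Given a function $g$ on the contracted line, let $F$ be its piecewise linear interpolation with $F(\pi_{v_i})=g_{v_i}$, and let $f=F\circ\pi$. Hölder's inequality, applied to the integral of $F'$, yields
$$|\nabla_af|^p\le|\nabla_a\pi|^{1/\alpha}\sum_i\ell_{ai}\,|\nabla_ig|^p\Delta_i^{-p}.$$
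Hence $\sum_a\mu_a^k|\nabla_af|^p\le\sum_i\nu_i^k|\nabla_ig|^p$. It follows that $U_k(\nu^k)\ge U_k(\mu^k)$ whenever the terminals of $k$ remain distinct. So (4) holds when the contracted pipes are omitted from the sum.

Now give each contracted pipe shares $M$ and conductance $qM$. For every $\xi>0$ and all large $M$, the vector $(1+\xi)\nu$ lies in $\mathcal R$. Its load tends to $\Lambda(\mu)$ as $M\to\infty$ and $\xi\to0$. □

### 4.3 Solving the Relaxation

**Theorem 4.1** *Let the costs be convex and piecewise linear in the conductances, and suppose that some feasible design costs at most $C$. Then a design of cost at most $C$ and load at most $(1+\varepsilon)\Gamma$ can be computed in time polynomial in the input size and $\log(1/\varepsilon)$. The terminal data may be part of the input.*

*Proof* Consider the polytope of all designs of cost at most $C$, together with a plan and with shares summing to at most $\mu$. On this polytope, the function
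$$\Phi=\min_k\big(P_k^{1/\alpha}U_k(\mu^k)-\gamma_k\big)$$
is concave and Lipschitz. Its maximum is nonnegative by Proposition 4.1. Each $U_k$ can be evaluated to any accuracy by convex minimization over a cube. The ellipsoid method [9, Chap. 4] therefore finds a point of the polytope with $\Phi\ge-\delta$ in time polynomial in the input size and $\log(1/\delta)$.

Choose $\xi>0$ of order $\varepsilon$ with $(1+\xi)^\alpha\le1+\varepsilon$, and put $u=\xi\min_a\underline\mu_a/q$. Every admissible $f$ changes by at least $1/|\mathcal V|$ on some arc, so $U_k(\mathbf 1)\ge|\mathcal V|^{-2}$. Take $\delta\le uP_{\min}^{1/\alpha}|\mathcal V|^{-2}$. By superadditivity, the shares $\mu^k+u\mathbf 1$ certify that $(1+\xi)\mu\in\mathcal R$. Proposition 4.2 gives $\Lambda(\mu)\le(1+\xi)^\alpha\Gamma$. □

A split-pipe cost is concave in $\mu_a$ between any two consecutive breakpoints. Its convex envelope $\hat c_a$ in $\mu_a$ is therefore the lower convex hull of its breakpoints. Let $r$ range over the conductance ratios of consecutive breakpoints lying on these envelopes, and put
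$$\beta=\max_r\ \max_{0\le z\le1}\ (1-z+zr)^\alpha(1-z+zr^{-\alpha}).$$

**Corollary 4.1** *For split-pipe costs, Theorem 4.1 holds with the load bound $(1+\varepsilon)\beta\Gamma$.*

*Proof* Run the algorithm with the costs $\hat c_a\le c_a$. Write its output as $\mu_a=(1-z)u+zru$, where $u$ and $ru$ are consecutive breakpoints on the envelope. Choose the resistance $y_a'=(1-z)u^{-\alpha}+z(ru)^{-\alpha}$. By convexity in $y$, it costs at most $\hat c_a(\mu_a)$. The corresponding design satisfies $\beta^{1/\alpha}\mu'\ge\mu$, so $(1+\xi)\beta^{1/\alpha}\mu'\in\mathcal R$. Apply Proposition 4.2. □

For example, let $\alpha=2$, and let the loops of each pipe be equally priced copies of the existing pipe. Then $r\le2$ and $\beta\le343/243<1.42$.

### 4.4 Comparison with Known Relaxations

Envelopes of single constraints have no comparable guarantee. Take two parallel pipes with $B=P=1$, flow bounds $[-1,1]$, conductances in $[\eta,1]$, and costs $\mu_a-\eta$. These costs are convex in both $\mu_a$ and $y_a$. For small $\eta$, the optimum is $1-2\eta$, and our relaxation is exact. The points $(x,y,\nabla\pi)=(0,\eta^{-\alpha},0)$ and $(1,1,1)$ both satisfy the loss equation. Using their midpoint on both pipes satisfies the envelope relaxation at a cost of at most $2\eta$.

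For common bounds, $\mathcal R$ also implies the inequalities of [3, Theorem 5], written in terms of the installed conductances. Let $X$ be a set of terminals. Let $V_1\subseteq\dots\subseteq V_\ell$ contain $X\cap S$, avoid $T\setminus X$, and define disjoint cuts. Use $f=\ell^{-1}\sum_i\mathbf 1_{V_i}$ in Definition 3.2, and sum (3) over $(X\cap S)\times(T\setminus X)$. This gives their inequality
$$\ell^{-p}\sum_{i=1}^\ell\sum_{a\in\delta(V_i)}\mu_a\ge P^{-1/\alpha}\sum_{v\in X}b_v.$$

## 5 Hardness Below the Threshold

In the relaxation, each pair has its own potentials. We now build networks in which the pairs can be kept physically apart if a given hypergraph has a suitable coloring. If the hypergraph is not even 2-colorable, every design mixes the pairs and incurs the losses of a bad line.

Fix the terminal data and a number $\rho\in[1,\Gamma)$. In this section, constants may depend on these and on $\alpha$, but not on the hypergraph.

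### 5.1 A Coloring Problem

Stronger forms of the next lemma are known [10]. We give a short proof with the product construction of Abbott and Moser [1].

**Lemma 5.1** *For fixed $q$, it is NP-hard to distinguish the following cases for a hypergraph $\mathcal H=(W,E)$.*

- *(Y) Some coloring of $W$ with $q$ colors has all colors in every edge.*
- *(N) Every coloring of $W$ with two colors has a monochromatic edge.*

*Proof* Deciding whether a 3-uniform hypergraph $\mathcal H_1=(W_1,E_1)$ is 2-colorable is NP-complete [15]. Define $\mathcal H_{j+1}$ on $W_1\times W_j$, with the edges $\bigcup_{w\in e}\{w\}\times e_w$ for all $e\in E_1$ and all choices of $e_w\in E_j$. For fixed $j$, its size is polynomial.

If $\mathcal H_1$ is 2-colorable, coloring coordinatewise puts all $2^j$ colors in every edge of $\mathcal H_j$.

Otherwise, consider any 2-coloring of $\mathcal H_{j+1}$. By induction, each copy $\{w\}\times W_j$ contains a monochromatic edge $\{w\}\times e_w$. Give $w$ its color. Some $e\in E_1$ is then monochromatic, and so is the corresponding edge of $\mathcal H_{j+1}$.

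Take $2^j\ge q$ and merge surplus colors. □

### 5.2 Construction of the Network

By Definition 4.2, there are a line, a vector $\nu\in\mathcal R$, and a pair $k^*=(v_{i^*},v_{j^*})\in K$ with $i^*<j^*$ and
$$\sum_{i^*<i\le j^*}(m_i/\nu_i)^\alpha>\rho P_{k^*}.\tag{6}$$
Increase all shares slightly to positive rational numbers, which makes (4) strict. Then move $\gamma$ slightly toward the positive plan $(b_s|b_t|/B)_{s,t}$, and redefine $\nu_i=\sum_k\nu_i^k$. For small perturbations, (6) is preserved. We now have $\gamma>0$ and, for some constant $\zeta>0$,
$$\sum_{i\in I_k}(\gamma_k/\nu_i^k)^\alpha\le P_k-2\zeta\qquad\forall k\in K.\tag{7}$$

Choose a rational $\delta\in(0,1)$ such that $4N\delta$ is smaller than all $m_i$ and all $|b_{v_i}|$, and such that
$$\sum_{i^*<i\le j^*}\Big(\frac{m_i-4N\delta}{\nu_i}\Big)^\alpha-(8N+12)\delta>\rho P_{k^*}.\tag{8}$$
Also fix an integer $D\ge\rho P_{\max}$.

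Given $\mathcal H$, the network consists of the terminals and a sequence of disjoint node sets, called *layers*. It is assembled from the following parts.

- A *switch* is a pipe whose conductance may be chosen in $[\eta,1/\eta]$, with $\eta$ specified below.
- A *port layer* has one node for each $k\in K$.
- A *block* has one layer $\{(e,w):w\in e\}$ for each $e\in E$, in a fixed order. Any two of its nodes that are copies of the same $w$ are joined by a *tie*. Ties have fixed conductance $\tau=\delta/(1+h)$, where $h$ is the number of ties in a block.
- A *mixer* is a sequence of $\lceil BD/(\tau\delta^2)\rceil$ blocks.

Each terminal $v_i$ has a port layer, called its *hub*, and is joined to all nodes of its hub by switches. Between the hubs of $v_{i-1}$ and $v_i$ we place *section $i$*, which consists of
$$\text{a mixer},\quad\text{a port layer},\quad\text{a port layer},\quad\text{a mixer}.$$
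For each $k$, the two nodes $k$ of these port layers are joined by a *trunk* of fixed conductance $\nu_i^k$. Every other pair of consecutive layers is joined by a complete bipartite graph of switches. We picture $v_0$ on the left and $v_N$ on the right.

All costs are zero. If $n$ is the number of nodes, we set $\eta=c/n^4$ for a sufficiently small rational constant $c>0$. The network has polynomial size, and all numerators and denominators in its data are polynomially bounded.

The ties of one block are too weak to serve as a shortcut. A mixer has so many blocks, however, that its ties cannot sustain a noticeable potential difference in all of them.

### 5.3 The Colorable Case

**Proposition 5.1** *In case (Y), the network has a feasible design.*

*Proof* Identify the colors with $K$. In each block, color the nodes according to a coloring as in (Y). Give each port node its own label as its color. For each $k=(s,t)$, choose one node of color $k$ in every layer. These nodes form a path, the *strand* of $k$. The *route* of $k$ goes from $s$ to its hub, follows the strand to the hub of $t$, and ends at $t$. It uses the trunks of color $k$ in the sections $I_k$.

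We first construct a design together with approximate potentials $\pi^\circ$. Put $\pi_s^\circ=\overline\pi_s-\zeta$ at the sources and $\pi_t^\circ=\underline\pi_t$ at the sinks. Give conductance $1/\eta$ to all switches on strands and to the last switch of each route. Working backward from $t$, define $\pi^\circ$ so that every pipe of route $k$ except the first carries $\gamma_k$. Extend $\pi^\circ$ constantly along the two remaining ends of the strand.

The switches of conductance $1/\eta$ on a route lose at most $\omega=n(B\eta)^\alpha$ in total, and $\omega\le\zeta/2$ for small $c$. By (7), the potential difference left for the first switch lies in $[\zeta/2,P_k]$. Choose its conductance so that it also carries $\gamma_k$. This value lies between two positive constants, so it is admissible for small $c$.

Give every other node the potential of the strand node with the same color and layer. Give conductance $1$ to the remaining switches between nodes of equal color, and conductance $\eta$ to all switches still unassigned.

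Let $x^\circ$ be the flow that $\pi^\circ$ induces through (1a), and let $b^\circ$ be its demand vector. The routes transport exactly $b$, and the other strand pipes carry nothing. Ties and the remaining switches between equal colors have potential differences of at most $\omega$. Each of them therefore carries at most $\omega^{1/\alpha}\le nB\eta$. A switch of conductance $\eta$ carries at most $\eta P_{\max}^{1/\alpha}$. There are at most $n^2$ pipes, so
$$\|b-b^\circ\|_1=O(n^3\eta).$$

Let $(x,\pi)$ be the true solution for this design. By Lemma 3.1, $|x_a-x_a^\circ|=O(n^3\eta)$, and both flows are bounded by a constant. The routes, trunks and switches between equal colors form a connected spanning subgraph, because every source–sink pair has a route. Their conductances are bounded below by a positive constant. Since $\alpha\ge1$, on each of these pipes
$$|\nabla_a\pi-\nabla_a\pi^\circ|=O(n^3\eta).$$
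Summing along a path gives $\pi_s-\pi_t\le P_k-\zeta+O(n^4\eta)$ for every $k=(s,t)$. This is at most $P_k$ for small $c$. □

### 5.4 The Noncolorable Case

Suppose that a design has load at most $\rho$. Decompose its flow into weighted paths as in Lemma 3.1. Each path loses at most $D$ in potential. The *dissipation* of a set of pipes is the sum of $|x_a||\nabla_a\pi|$ over this set. It equals the weighted sum of the losses of the paths on these pipes. The total dissipation is therefore at most $BD$.

In each mixer, choose a block whose internal pipes dissipate at most $\tau\delta^2$. Call these blocks $C_1,\dots,C_{2N}$, from left to right. The trunks of section $i$ lie between $C_{2i-1}$ and $C_{2i}$. For $0<i<N$, the hub of $v_i$ lies between $C_{2i}$ and $C_{2i+1}$.

A tie $a$ dissipates $\tau|\nabla_a\pi|^p$. Since $p\le2$, every tie in a chosen block satisfies
$$|\nabla_a\pi|\le\delta,\qquad|x_a|\le\tau.\tag{9}$$

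Call a path *regular* if, in every chosen block, it uses no tie and loses at most $\delta$ on the internal pipes. For one chosen block, the paths using a tie have weight at most $h\tau\le\delta$. The paths losing more than $\delta$ have weight at most $\tau\delta^2/\delta\le\delta$. Hence the irregular paths have total weight at most $4N\delta$.

A *crossing* of $C_j$ is a subpath of a regular path that lies in $C_j$ and joins its two outer layers, in either direction. A crossing meets every layer of $C_j$, and its potentials differ by at most $\delta$. Each outer layer separates the network. So a regular path whose endpoints lie on opposite sides of several chosen blocks contains crossings of these blocks, in their order from its start to its end.

**Lemma 5.2** *In case (N), there are numbers $\lambda_j$ such that all nodes on crossings of $C_j$ have potentials in $[\lambda_j,\lambda_j+4\delta]$.*

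*Proof* Suppose that the potentials of two such nodes differ by more than $4\delta$, and let $z$ be their midpoint. Then one crossing lies entirely above $z+\delta$, and another lies entirely below $z-\delta$.

Color $w\in W$ red if some copy of $w$ in $C_j$ has potential above $z+\delta$, and blue otherwise. By (9), a vertex with a copy below $z-\delta$ is blue. Both crossings meet every layer, so every edge of $\mathcal H$ contains both colors. This contradicts (N). □

**Lemma 5.3** *If numbers $\lambda_j$ as in Lemma 5.2 exist, then the design has load greater than $\rho$.*

*Proof* The regular paths from $\{v_0,\dots,v_{i-1}\}$ to $\{v_i,\dots,v_N\}$ have weight at least $m_i-4N\delta>0$. Each of them crosses $C_{2i-1}$, then uses a trunk of section $i$, and then crosses $C_{2i}$. Potentials decrease along the path, so this trunk loses at most $\lambda_{2i-1}+4\delta-\lambda_{2i}$. Summing the flows on the trunks used in this way gives
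$$m_i-4N\delta\le\nu_i\,(\lambda_{2i-1}-\lambda_{2i}+4\delta)^{1/\alpha}.$$
Equivalently,
$$\lambda_{2i-1}-\lambda_{2i}\ge\Big(\frac{m_i-4N\delta}{\nu_i}\Big)^\alpha-4\delta.\tag{10}$$

Now let $0<i<N$. No path ends at $v_i$ if it is a source, and no path starts there if it is a sink. Hence the paths from $\{v_0,\dots,v_{i-1}\}$ to $\{v_{i+1},\dots,v_N\}$ have weight at least $\min\{m_i,m_{i+1}\}>4N\delta$. One of them is regular and crosses $C_{2i}$ before $C_{2i+1}$. Therefore
$$\lambda_{2i}-\lambda_{2i+1}\ge-4\delta.\tag{11}$$

Since $b_{v_{i^*}}>4N\delta$, some regular path starts at $v_{i^*}$. It crosses $C_{2i^*+1}$ if it ends to the right, and $C_{2i^*}$ if it ends to the left. In both cases, using (11) in the second,
$$\pi_{v_{i^*}}\ge\lambda_{2i^*+1}-4\delta.$$
Likewise, some regular path ends at $v_{j^*}$ after crossing $C_{2j^*}$ or $C_{2j^*+1}$, so
$$\pi_{v_{j^*}}\le\lambda_{2j^*}+8\delta.$$

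Add (10) for $i^*<i\le j^*$ and (11) for $i^*<i<j^*$. Together with the last two inequalities, this shows that $\pi_{v_{i^*}}-\pi_{v_{j^*}}$ is at least the left-hand side of (8). It therefore exceeds $\rho P_{k^*}$. □

### 5.5 Optimality of the Relaxation

**Theorem 5.1** *Fix a rational $\alpha\ge1$, terminal data as in Sect. 2, and $\rho\in[1,\Gamma)$. Among instances of (1) with these terminal data and zero costs, it is strongly NP-hard to distinguish those with a feasible design from those in which every design has load greater than $\rho$.*

*Proof* Apply the construction to the hypergraphs of Lemma 5.1. In case (Y), Proposition 5.1 gives a feasible design. In case (N), a design of load at most $\rho$ would contradict Lemmas 5.2 and 5.3. □

Theorems 4.1 and 5.1 also settle an optimization problem in which no bound is violated.

**Corollary 5.1** *Fix the terminal data, and let the costs be convex and piecewise linear in the conductances. The largest multiple of $b$ that can be transported within a given budget can be approximated in polynomial time within every factor above $\Gamma^{1/\alpha}$. Unless P = NP, it cannot be approximated within any constant factor below $\Gamma^{1/\alpha}$.*

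*Proof* Scaling $b$ does not change $\Gamma$, since plans and conductances can be scaled along with it. The algorithm follows from Theorem 4.1 by bisection over the multiple. In Theorem 5.1, the largest multiple is at least $1$ in one case and less than $\rho^{-1/\alpha}$ in the other. □

The construction also limits simultaneous convexification without any complexity assumption.

**Corollary 5.2** *For all terminal data and every $\rho\in[1,\Gamma)$, there is an instance in which the convex hull of the feasible conductance vectors contains a design of load greater than $\rho$.*

*Proof* Let $\mathcal H$ consist of one edge with $q$ vertices, so that each block is a single layer. Proposition 5.1 gives a feasible design for every choice of bijective colorings of the blocks. In the average of these designs, each switch incident to a block has conductance at least $1/(q\eta)$. It thus loses at most $(qB\eta)^\alpha$, which is at most $\delta$ for small $c$. Any two nodes of a block have a common neighbor, so their potentials differ by at most $2\delta$. If the average had load at most $\rho$, Lemma 5.3 would give a contradiction. □

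**Remark 5.1** The conductance of the first switch of a route does not depend on the coloring. Rounding it to a multiple of $\eta$ adds only $O(\eta)$ to the flow errors. So Theorem 5.1 also holds when each pipe has a list of at most four sizes. If costs are ignored, $\Gamma$ is the exact threshold for this discrete model too. Indeed, if any design is feasible, then the largest design lies in $\mathcal R$ and has load at most $\Gamma$.

## 6 Computing the Threshold

Put $\theta=\alpha/(\alpha+1)$ and $\kappa=\theta^{\alpha+1}$. The number $\kappa$ is the reciprocal of the constant in Hardy's inequality for the exponent $\alpha+1$. For $d_1,\dots,d_r>0$, let $B_j=d_1+\dots+d_j$ and $B_0=0$, and define
$$g_j=\frac{B_j^\theta-B_{j-1}^\theta}{d_j},\qquad\Psi(d_1,\dots,d_r)=\sum_{j=1}^rd_j\,g_j^{\alpha+1}.$$

### 6.1 Losses Along a Line

A *run* of a line is a maximal subpath whose inner nodes are sinks. Number its pipes backward, so that their flows are $B_1<\dots<B_r$, and let $d_j=B_j-B_{j-1}$.

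**Lemma 6.1** *If $\nu\in\mathcal R$, then the total loss along a run is at most $P_{\max}\Psi(d_1,\dots,d_r)$.*

*Proof* Let $K_j$ be the set of pairs with $\gamma_k>0$ whose source precedes pipe $j$ and whose sink follows it. The run has no inner source, so $K_1\subseteq\dots\subseteq K_r$. Also $\sum_{k\in K_j}\gamma_k\ge B_j$.

Place intervals of lengths $\gamma_k$ consecutively on the positive half-line, first those of $K_1$, then those of $K_2\setminus K_1$, and so on. Each $z\in(0,B_j]$ is covered by a pair $k\in K_j$. Put $u_j(z)=(\gamma_k/\nu_j^k)^\alpha$ for this pair. By (3) and (4),
$$\int_0^{B_j}u_j^{-1/\alpha}\le\nu_j,\qquad\sum_{j:\,B_j\ge z}u_j(z)\le P_{\max}.$$

Let $g$ be the step function equal to $g_j$ on $(B_{j-1},B_j]$. Hölder's inequality gives
$$B_j^\theta=\int_0^{B_j}g\le\Big(\int_0^{B_j}g^{\alpha+1}u_j\Big)^{1-\theta}\nu_j^\theta.$$
Thus the loss $(B_j/\nu_j)^\alpha$ is at most $\int_0^{B_j}g^{\alpha+1}u_j$. Summing over $j$ proves the claim. □

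**Lemma 6.2** *We have $\Psi(d_1,\dots,d_r)\le1+\kappa\ln(B_r/B_1)$. Among all orders of its arguments, the nondecreasing order maximizes $\Psi$.*

*Proof* We can write
$$\Psi=1+\sum_{j\ge2}\psi\Big(\ln\frac{B_j}{B_{j-1}}\Big),\qquad\psi(\ell)=\frac{(1-e^{-\theta\ell})^{\alpha+1}}{(1-e^{-\ell})^\alpha}.$$
Differentiation gives $\psi'=\alpha G^\alpha(1-G)$, where $G=(1-e^{-\theta\ell})/(1-e^{-\ell})$. As a chord slope of the concave function $z^\theta$, the quantity $G$ increases from $\theta$ to $1$. So $\psi'$ decreases from $\kappa$ to $0$. Hence $\psi$ is increasing and concave, and $\psi(\ell)\le\kappa\ell$. This proves the bound.

Now exchange two adjacent arguments with $d_j>d_{j+1}$. If $j=1$, the only affected argument of $\psi$ increases. If $j>1$, the two affected arguments keep their sum, and their maximum decreases. In both cases, $\Psi$ does not decrease. □

### 6.2 Values of the Threshold

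**Theorem 6.1** *For one source, common bounds, and sink demands $d_1\le\dots\le d_r$,*
$$\Gamma=\sum_{j=1}^r\frac{(B_j^\theta-B_{j-1}^\theta)^{\alpha+1}}{d_j^\alpha}.\tag{12}$$
*For integral demands and arbitrary bounds, with $\sigma=\min\{|S|,|T|\}$,*
$$\Gamma\le\frac{P_{\max}}{P_{\min}}\,\sigma\Big(1+\kappa\ln\big(1+B/\sigma\big)\Big).\tag{13}$$

*Proof* With one source, every line is a single run. The upper bound in (12) thus follows from Lemmas 6.1 and 6.2.

For the lower bound, order the line so that sink $1$ is farthest from the source and sink $r$ is nearest. The numbers $g_j$ are strictly decreasing. Put $e_j=g_j^\alpha-g_{j+1}^\alpha>0$, where $g_{r+1}=0$. On each pipe $j\ge l$, give sink $l$ the share $d_lg_l(Pe_j)^{-1/\alpha}$. Its sum in (4) is
$$Pg_l^{-\alpha}\sum_{j\ge l}e_j=P.$$
The shares on pipe $j$ add up to $B_j^\theta(Pe_j)^{-1/\alpha}$, so this pipe loses $Pe_jB_j^\theta$. The total loss is
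$$P\sum_je_j\sum_{l\le j}d_lg_l=P\,\Psi(d_1,\dots,d_r).$$

For (13), reversing all signs lets us assume that $\sigma=|S|$. A line then has $\sigma$ runs. In a run whose inner sinks have total demand $d$, integrality gives $B_1\ge1$ and hence $B_r/B_1\le1+d$. These demands sum to at most $B$ over all runs. The claim follows from the two lemmas and the concavity of the logarithm. □

**Remark 6.1** For $r$ unit demands, $g_j\ge\theta j^{\theta-1}$, so the value (12) lies between $\kappa\ln r$ and $1+\kappa\ln r$. Now take $\sigma$ copies of the extremal line, and join the last sink of each copy to the source of the next. The new pipes carry no flow, and the conductances lie in $\mathcal R$. Proposition 4.2 gives $\Gamma\ge\sigma\kappa\ln r$ for these terminal data. So (13) is tight for them up to an additive $O(\sigma)$.

**Table 1** Thresholds for gas networks ($\alpha=2$, $\kappa=8/27$) with one source, $r$ equal sinks and common bounds

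| $r$ | 1 | 2 | 3 | 10 | 100 |
|---|---|---|---|---|---|
| Load, $\Gamma$ | 1 | 1.203 | 1.322 | 1.679 | 2.36 |
| Throughput, $\sqrt\Gamma$ | 1 | 1.097 | 1.150 | 1.296 | 1.54 |

## 7 Conclusion

For problem (1) with convex piecewise linear conductance costs, we determined the best load guarantee attainable in polynomial time for every choice of terminal data, assuming P ≠ NP. A single conic relaxation of the network attains it up to arbitrary accuracy. Even the convex hull of the feasible designs has the same worst-case load.

Several questions remain open. For split-pipe costs under a budget, our results only place the threshold between $\Gamma$ and $\beta\Gamma$. The reduction does not cover planar networks or a bounded ratio $\overline\mu_a/\underline\mu_a$, where better guarantees may be possible. Finally, we have not tested the relaxation computationally. It would be natural to combine it with the envelopes of [13] in spatial branch-and-bound.
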